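# Mixed and Pure State Constraints with a Lipschitz Hamiltonian, and a Duality Criterion for the Schwarzkopf Multiplier Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Necessary conditions for optimal control problems with mixed constraints are usually derived under a constraint qualification that makes the set of admissible velocities Lipschitz in the state. We show that, for $L^\infty$ local minimizers, it suffices that the maximized Hamiltonian be Lipschitz in the state, with a constant growing at most linearly in the costate. The extended velocity sets must be closed and satisfy a growth condition, but may be nonconvex and discontinuous. Pure state constraints and arbitrary closed endpoint sets are allowed. The costate satisfies the Hamiltonian inclusion, in a limiting form when the cost multiplier vanishes. For continuous autonomous data with bounded controls, and after removal of controls that no process can use, the Lipschitz hypothesis is equivalent to a uniform costate estimate for a class of free endpoint problems.

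We then take up the open question whether Schwarzkopf's multiplier rule remains valid without convexity. An example shows that in general it does not. For differentiable data, compact velocity sets and constraint functions with convex target sets, we prove that the full rule holds under the covering hypothesis whenever the pointwise maximization of the Hamiltonian has no duality gap. For continuously differentiable autonomous data, this condition is also necessary for the rule to hold throughout the same class of free endpoint problems.

**Key Words:** Optimal Control, Mixed Constraints, State Constraints, Hamiltonian Inclusion, Baire Category.

**AMS Subject Classifications:** 49K15, 49K21, 34A60

## 1 Introduction

The Pontryagin Maximum Principle attaches a costate trajectory to each minimizing process of a control system $\dot x=f(t,x,u)$. When the state enters the pathwise constraints, the nature of the costate depends on which of two kinds of constraint is present:

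1. *mixed control/state constraints:* $(x(t),u(t))\in S(t)$,
2. *pure state constraints:* $h(t,x(t))\le 0$.

A pure constraint brings in a measure, and the costate may jump. A mixed constraint leaves the costate absolutely continuous, provided it satisfies a constraint qualification. Without one, measures or charges appear for mixed constraints too [2], [14]. Since a pure constraint is formally a mixed one, it is the qualification that separates the two kinds, and one would like to know how weak it can be.

Two types of qualification are in use. The first is infinitesimal. It includes the classical rank conditions, the bounded slope condition of Clarke and de Pinho [9], [12], and the calmness conditions of Li and Ye [18]. The second, due to Schwarzkopf [23] and developed by Clarke, Ledyaev and de Pinho [10], asks only that the values of the constraint function cover a ball, but assumes that the extended velocity sets are convex. Boccia, de Pinho and Vinter [4], building on [3], extended both theories to problems that also have pure state constraints. They recall from [10] the question whether the convexity hypothesis can be dropped, and give a partial answer for constraints affine in the control.

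Both types of qualification serve to make the set of admissible velocities Lipschitz in the state, at least near the optimal velocity. Hypotheses on the maximized Hamiltonian alone are familiar for Bolza problems that are convex in the velocity [8, Chapter 4]; see also [19]. For nonconvex differential inclusions, the Hamiltonian inclusion has been proved by Clarke [9], Vinter [26], Palladino and Vinter [20] and Ioffe [16], but under Lipschitz type hypotheses on the nonconvex velocity sets themselves.

The aim of this paper is to dispense with continuity of the velocity sets, and then to identify what can replace convexity in Schwarzkopf's rule.

* Thm. 2.2 gives necessary conditions for $L^\infty$ local minimizers, under mixed, pure state and endpoint constraints. Apart from measurability, closedness and growth, the only hypothesis on the dynamics, the running cost and the mixed constraint is a Lipschitz condition on the Hamiltonian. Thm. 2.3 is a converse, for continuous autonomous data with bounded controls.
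* Example 3.1 shows that covering alone does not yield Schwarzkopf's rule, even in weakened form. Thm. 3.2 proves the full rule, for differentiable data with compact velocity sets and convex target sets, when convexity is replaced by the absence of a pointwise duality gap. Thm. 3.3 is a converse, for continuously differentiable autonomous data.

The Hamiltonian determines only the convex hull of the velocity set. The only velocities that we know to be admissible are therefore the extreme points of this hull, and they may vary discontinuously. Relaxation gives trajectories with such velocities that satisfy the constraints approximately, and the difficulty is to satisfy them exactly. For this we use the Baire category method of Cellina [7], Bressan [5] and De Blasi and Pianigiani [13]. In Section 4 we apply it, in Kirchheim's 'points of continuity' form [17], inside the set of relaxed arcs that meet all the constraints. An error bound, valid whenever there are no multipliers, makes this possible. In Section 5 we combine it with Brouwer's theorem, as in the topological proofs of the Maximum Principle described in [24].

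**Notation:** $\mathbb B$ is the closed Euclidean unit ball. For a set $A$ we write $d_A$, $\sigma_A$, $\operatorname{co}A$ and $\operatorname{ext}A$ for its distance function, support function, convex hull and set of extreme points. The norm of $W^{1,1}$ is $|x(a)|+\|\dot x\|_{L^1}$. We identify $NBV^+[a,b]$ with the finite nonnegative Borel measures on $[a,b]$, and $\mathcal L\times\mathcal B$ is the product of the Lebesgue and Borel $\sigma$-algebras. The symbols $N^L$, $\partial_L$ and $\partial_C$ denote the limiting normal cone, the limiting subdifferential and Clarke's generalized gradient [11], [25]. Finally,
$$\partial_x^>h(t,x):=\operatorname{co}\{\lim\nabla_xh(t_j,x_j):\ (t_j,x_j)\to(t,x),\ h(t_j,x_j)>0\}.$$

## 2 Necessary Conditions for a General Problem

Consider the problem
$$(P)\quad\begin{cases}\text{Minimize } J(x,u):=\ell(x(a),x(b))+\int_a^b\Lambda(t,x(t),u(t))\,dt\\ \text{subject to}\\ \quad\dot x(t)=f(t,x(t),u(t)),\quad (x(t),u(t))\in S(t)\quad\text{a.e.},\\ \quad h(t,x(t))\le0\quad\text{for all }t\in[a,b],\\ \quad(x(a),x(b))\in E,\end{cases}$$
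in which $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $\ell,\Lambda,h$ are real valued. A *process* is a pair $(x,u)$, with $x\in W^{1,1}$ and $u$ measurable, that satisfies the differential equation and the mixed constraint. It is *feasible* if it satisfies the other constraints and $\Lambda$ is integrable along it.

**Definition 2.1** A feasible process $(\bar x,\bar u)$ is an *$L^\infty$ local minimizer* if, for some $\epsilon>0$, $J(x,u)\ge J(\bar x,\bar u)$ for all feasible processes with $\|x-\bar x\|_{L^\infty}\le\epsilon$.

For $\lambda\ge0$ define the maximized Hamiltonian (with $\sup\emptyset=-\infty$) and the extended velocity set:
$$H_\lambda(t,x,p):=\sup\{p\cdot f(t,x,u)-\lambda\Lambda(t,x,u):(x,u)\in S(t)\},$$
$$F(t,x):=\{(f(t,x,u),w):(x,u)\in S(t),\ w\ge\Lambda(t,x,u)\}.$$
The hypotheses refer to a tube $T(t):=\bar x(t)+\epsilon\mathbb B$, for some $\epsilon>0$.

**(H1):** $\ell$ is Lipschitz near $(\bar x(a),\bar x(b))$ and $E$ is closed. The functions $f,\Lambda$ and the graph of $S(\cdot)$ are $\mathcal L\times\mathcal B$ measurable.

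**(H2):** $h$ is upper semicontinuous, and $h(t,\cdot)$ is Lipschitz on $T(t)$ with a constant $k_h$ independent of $t$.

**(H3):** For a.e. $t$, $F(t,x)$ is closed for all $x\in T(t)$. For each $p$, the function $t\mapsto H_1(t,\bar x(t),p)$ is integrable.

**(LH):** ('Lipschitz Hamiltonian') There is $k\in L^1$ such that, for a.e. $t$,
$$H_1(t,x,p)\le H_1(t,y,p)+k(t)(1+|p|)|x-y|\quad\text{for all }x,y\in T(t),\ p\in\mathbb R^n.$$

Under these hypotheses, $H_\lambda(t,\cdot,\cdot)$ is finite and locally Lipschitz inside the tube for $\lambda>0$. Let $\mathcal D_r(t,x,p,\lambda)$ be the closed convex hull of the union of the sets $\partial_CH_{\lambda'}(t,\cdot,\cdot)(x',p')$, taken over $\lambda'>0$ and $x'\in\operatorname{int}T(t)$ with $|(x',p',\lambda')-(x,p,\lambda)|<r$. Put
$$\partial^*H(t,x,p,\lambda):=\bigcap_{r>0}\mathcal D_r(t,x,p,\lambda).$$
If $\lambda>0$, or if $\Lambda\equiv0$, this is simply $\partial_CH_\lambda(t,\cdot,\cdot)(x,p)$. Indeed $H_{\lambda'}(t,x,p)=\lambda'H_1(t,x,p/\lambda')$, and $\partial_C$ is upper semicontinuous.

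**Theorem 2.2 (General Necessary Conditions)** *Let $(\bar x,\bar u)$ be an $L^\infty$ local minimizer for $(P)$, and assume (H1)–(H3) and (LH). Then there exist $(p,\mu,\lambda)\in W^{1,1}\times NBV^+[a,b]\times\mathbb R^+$ and a bounded $\mu$-measurable function $m$ such that*

*(a): $\lambda+\|p\|_{L^\infty}+\|\mu\|_{T.V.}=1$,*

*(b): $(-\dot p(t),\dot{\bar x}(t))\in\partial^*H(t,\bar x(t),q(t),\lambda)$ a.e., and in particular $|\dot p(t)|\le k(t)(\lambda+|q(t)|)$,*

*(c): $m(t)\in\partial^>_xh(t,\bar x(t))$ $\mu$-a.e. and $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$,*

*(d): $(q(a),-q(b))\in\lambda\partial_L\ell(\bar x(a),\bar x(b))+N^L_E(\bar x(a),\bar x(b))$,*

*(e): $q(t)\cdot\dot{\bar x}(t)-\lambda\Lambda(t,\bar x(t),\bar u(t))=H_\lambda(t,\bar x(t),q(t))$ a.e.*

*Here*
$$q(a):=p(a),\qquad q(t):=p(t)+\int_{[a,t]}m\,d\mu\quad\text{for }t\in(a,b].\tag{2.1}$$

The theorem is proved in Section 4.

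**Comments.**

(i): The integrability requirement in (H3) is the usual growth condition of existence theory. It holds if $|f|\le c(t)$ and $\Lambda\ge-c(t)$ on $S(t)$ for some $c\in L^1$. It also holds if $\Lambda\ge\theta(|f|)-c(t)$ with $\theta\ge0$ superlinear.

(ii): (LH) is Clarke's strong Lipschitz condition [8, Chapter 4]. It restricts only the closed convex hull of $F(t,x)$. No continuity of $f$, $\Lambda$ or $F$ is assumed, even near the optimal velocity, and neither is calmness or normality. Condition (e) holds over all admissible controls, regular or not.

(iii): Bounded slope hypotheses imposed at all admissible controls make $F(t,\cdot)$ Lipschitz, and so imply (LH). The reverse implication fails; see Comment (ii) of Section 3. Thm. 2.2 does not, however, contain [4, Thm. 2.2]. That result needs no growth condition, has a different costate inclusion and applies to $W^{1,1}$ local minimizers. For such minimizers the Hamiltonian inclusion can fail even with Lipschitz velocity sets [26].

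We turn to the converse, in the following setting.

**(A):** $f,\Lambda,S$ do not depend on $t$, the functions $f,\Lambda$ are continuous, and $S$ is a closed subset of $\mathbb R^n\times U$ with $U$ compact. The set $\Omega\subset\mathbb R^n$ is open and convex, and contains the trajectory of at least one process on some nondegenerate interval.

Points of $S$ that no process can use have no bearing on optimality, and must be discarded. Let $S^e$ be the closed set of points of $S$ each of whose neighborhoods is visited by some process on a set of times of positive measure. By Lindelöf's theorem, every process lies in $S^e$ almost everywhere. Thus replacing $S$ by $S^e$ changes no problem. Write $H^e_\lambda$ for the Hamiltonian of $S^e$.

A *test problem* is a problem, on any interval $[a,b]$ and with no endpoint or pure state constraints, of the form
$$\text{Minimize }\ \pi_0\cdot x(a)+\int_a^b\big[\Lambda(x,u)+g(x)-\xi(t)\cdot f(x,u)\big]dt\quad\text{over processes}.\tag{2.2}$$
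Here $\pi_0\in\mathbb R^n$, $g$ is a quadratic polynomial and $\xi\in L^2$. A *test minimizer* is an $L^\infty$ local minimizer of a test problem whose trajectory lies in $\Omega$.

**Theorem 2.3 (Sharpness of (LH))** *Assume (A) and let $k\ge0$. The following are equivalent.*

*(i): $H^e_1$ is finite on $\Omega\times\mathbb R^n$, and $|H^e_1(x,p)-H^e_1(y,p)|\le k(1+|p|)|x-y|$ there.*

*(ii): For every test minimizer $(\bar x,\bar u)$ there is $p\in W^{1,1}$ with*
$$p(a)=\pi_0,\qquad p(b)=0,\qquad|\dot p-\nabla g(\bar x)|\le k(1+|p+\xi|)\quad\text{a.e.}\tag{2.3}$$

The theorem is proved in Section 6. In this setting, therefore, any constraint qualification that delivers costates with the estimate (2.3) implies (LH) for $S^e$, whatever costate inclusion it leads to.

## 3 Necessary Conditions for Mixed Constraints in Explicit Form

Let $(P_S)$ denote problem $(P)$ when
$$S(t)=\{(x,u):\ u\in U(t),\ \phi(t,x,u)\in\Phi(t)\},$$
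with $\phi$ taking values in $\mathbb R^\kappa$. Schwarzkopf's rule asserts that, for some integrable multiplier $\nu(\cdot)$, the optimal control maximizes
$$\mathcal H_\lambda(t,x,u,p,\nu):=p\cdot f(t,x,u)-\lambda\Lambda(t,x,u)-\nu\cdot\phi(t,x,u)$$
over the whole of $U(t)$. In [4] and [10] it is proved when the sets $(f,\Lambda,\phi)(t,x,U(t))$ are convex. This strong Weierstrass condition is known to fail for some nonconvex problems [21]. The next example shows that covering alone does not even give maximization over the controls that satisfy the constraint.

**Example 3.1** Minimize $x(1)+\int_0^1u_2^2\,dt$ subject to
$$\dot x=u_1,\qquad x(0)=0,\qquad\phi:=u_2^2(1-u_2)-x=0,\qquad u\in U:=[-1,1]\times[0,2].$$
Whenever $x<0$, the constraint forces $u_2>1$. If $x(1)<0$, then $x$ is negative on an interval of length at least $|x(1)|$. The cost is therefore nonnegative, and the zero process is a global minimizer. The set $\phi(0,U)=[-4,4/27]$ covers a ball about $0$.

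The controls $(u_1,0)$ are admissible at $x=0$, so the Weierstrass condition over admissible controls forces an absolutely continuous costate to vanish. Transversality then gives $\lambda=-p(1)=0$. Thus [4, Thm. 3.2] is false, in both its versions, if neither convexity nor affine dependence of $\phi$ on $u$ is assumed.

To see what is missing, introduce the value of the Lagrangian dual of the maximization that defines $H_1$:
$$D(t,x,p):=\inf_{\nu\in\mathbb R^\kappa}\Big\{\sup_{u\in U(t)}\mathcal H_1(t,x,u,p,\nu)+\sigma_{\Phi(t)}(\nu)\Big\}\ \ge\ H_1(t,x,p).$$
We use the following hypotheses.

**(S1):** The functions $f,\Lambda,\phi$ and the graph of $U(\cdot)$ are $\mathcal L\times\mathcal B$ measurable, and $\Phi(\cdot)$ is measurable with closed convex values. There are $c\in L^1$ and a constant $k_\phi$ such that, for a.e. $t$:

* the set $(f,\Lambda,\phi)(t,x,U(t))$ is compact for each $x\in T(t)$;
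* for each $u\in U(t)$, the function $(f,\Lambda)(t,\cdot,u)$ is bounded by $c(t)$ and $c(t)$-Lipschitz on $T(t)$, and $\phi(t,\cdot,u)$ is $k_\phi$-Lipschitz on $T(t)$.

**(SC):** ('Covering') For some $\delta>0$, $\ 2\delta\mathbb B\subset\operatorname{co}\phi(t,\bar x(t),U(t))-\Phi(t)$ a.e.

**(NG):** ('No Gap') For a.e. $t$, $\ H_1(t,x,p)=D(t,x,p)$ for all $x\in T(t)$ and $p\in\mathbb R^n$.

**(S2):** $E=\psi^{-1}(C)$, with $C\subset\mathbb R^d$ closed and convex. The functions $\ell,\psi$ are $C^1$, and $h,\nabla_xh$ are continuous. For a.e. $t$, $(f,\Lambda,\phi)(t,\cdot,\bar u(t))$ is differentiable at $\bar x(t)$.

**Theorem 3.2 (Schwarzkopf's Rule without Convexity)** *Let $(\bar x,\bar u)$ be an $L^\infty$ local minimizer for $(P_S)$. Assume (H1), (H2), (S1), (SC) and (NG). Then (H3) and (LH) hold on a smaller tube, and so the assertions of Thm. 2.2 are valid.*

*If (S2) also holds, there exist $(p,\mu,\lambda)\in W^{1,1}\times NBV^+[a,b]\times\mathbb R^+$, $\zeta\in N_C(\psi(\bar x(a),\bar x(b)))$ and $\nu\in L^1$ such that, with $q$ given by (2.1) for $m(t)=\nabla_xh(t,\bar x(t))$,*

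*(a): $(\lambda,\mu,\zeta)\ne0$,*

*(b): $-\dot p(t)=\nabla_x\mathcal H_\lambda(t,\bar x(t),\bar u(t),q(t),\nu(t))$ a.e.,*

*(c): $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$ and $\nu(t)\in N_{\Phi(t)}(\phi(t,\bar x(t),\bar u(t)))$ a.e.,*

*(d): $(q(a),-q(b))=\nabla(\lambda\ell+\zeta\cdot\psi)(\bar x(a),\bar x(b))$,*

*(e): $\bar u(t)$ maximizes $\mathcal H_\lambda(t,\bar x(t),\cdot,q(t),\nu(t))$ over $U(t)$, a.e.*

**Theorem 3.3 (Sharpness of (NG))** *Assume (A), with $\Omega$ bounded and $S=\{(x,u):u\in U,\ \phi(x,u)\in\Phi\}$, where $\Phi$ is closed and convex. Suppose that $f,\Lambda,\phi$ and their $x$-derivatives are continuous, and that for some $\delta>0$*
$$\delta\mathbb B\subset\operatorname{co}\phi(x,U)-\Phi\quad\text{for all }x\in\Omega.$$
*Then every test minimizer satisfies (a)–(e) of Thm. 3.2, for its own problem (2.2), if and only if $H_1=D$ on $\Omega\times\mathbb R^n$.*

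These theorems are proved in Sections 5 and 6.

**Comments.**

(i): By (5.1) below, (NG) holds if, for each $p$, the set
$$\{(p\cdot f-\Lambda,\ \phi)(t,x,u):u\in U(t)\}\subset\mathbb R^{1+\kappa}$$
is convex. This is weaker than convexity of the image of $(f,\Lambda,\phi)$ in $\mathbb R^{n+1+\kappa}$. For instance, let $U$ be the unit sphere of $\mathbb R^m$ with $m\ge3$, let $\kappa=1$, and let $\phi$, $\Lambda$ and the components of $f$ be quadratic forms in $u$. Then Brickman's theorem [6] gives (NG), for any state dimension.

(ii): Within this class, let $x$ be a symmetric $3\times3$ matrix, and take
$$f=uu^T,\qquad\Lambda=0,\qquad\phi=u_1u_2-x_{11}u_3^2,\qquad\Phi=\{0\}.$$
The control $\bar u\equiv(0,0,1)$ maximizes $x_{33}(b)$ from $x(a)=0$, and (SC) holds along the resulting trajectory. There $\nabla_u\phi=0$ and $\nabla_x\phi\ne0$, so the bounded slope condition fails.

Every admissible control satisfies $|uu^T-\bar u\bar u^T|^2=2(u_1^2+u_2^2)\ge4|x_{11}|u_3^2$. Hence the velocity set is not Lipschitz, even near the optimal velocity. It lies on a sphere, so no velocity can be discarded without changing its convex hull. Thms. 2.2 and 3.2 apply to this system, while the theorems of [4] do not.

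(iii): The second part of Thm. 3.2 assumes more smoothness and compactness than [4, Thm. 3.2]. For merely Lipschitz data, or an arbitrary closed set $E$, we obtain only the Hamiltonian form given in the first part.

## 4 Proof of Thm. 2.2

We use the following special case of the state constrained Euler–Lagrange conditions [25, Thm. 10.3.1]; see also [3].

**Proposition 4.1** *Let $\bar z$ be an $L^\infty$ local minimizer of $\ell_0(z(a),z(b))$ subject to $\dot z\in\Gamma(t,z)$ and $h_0(t,z)\le0$. Suppose that $\ell_0$ is locally Lipschitz and that $h_0$ satisfies (H2) about $\bar z$. Suppose also that, on a tube about $\bar z$, $\Gamma$ is measurable, has nonempty closed values and is $K(t)$-Lipschitz in $z$ for the Hausdorff distance, with $K\in L^1$. Then there are $(p,\mu,\lambda)\neq0$ and $m$, with $q$ as in (2.1), such that condition (c) of Thm. 2.2 holds for $h_0$ and $\bar z$, $(q(a),-q(b))\in\lambda\partial_L\ell_0(\bar z(a),\bar z(b))$, and a.e.*
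$$\dot p\in\operatorname{co}\{\eta:(\eta,q)\in N^L_{\operatorname{Gr}\Gamma(t,\cdot)}(\bar z,\dot{\bar z})\},\qquad q\cdot\dot{\bar z}=\max_{v\in\Gamma(t,\bar z)}q\cdot v.$$

The Lipschitz property gives $|\dot p|\le K|q|$. If $\lambda=0$ and $\mu=0$, then $p(a)=0$, and so $p\equiv0$. Hence $(\lambda,\mu)\neq0$ in Prop. 4.1.

**Step 1: The convexified problem.** Reduce $\epsilon$ so that $(\bar x,\bar u)$ is optimal in the tube and $\ell$ is Lipschitz on $T(a)\times T(b)$. For $x\in T(t)$ put
$$L(t,x,v):=\sup_p\{p\cdot v-H_1(t,x,p)\},\qquad G(t,x):=\overline{\operatorname{co}}\,F(t,x)=\operatorname{epi}L(t,x,\cdot).$$
The function $H_1$ is measurable in $t$, by the projection theorem, and continuous in $(x,p)$. So $L$ is $\mathcal L\times\mathcal B$ measurable, lower semicontinuous in $(x,v)$ and convex in $v$. We record three facts.

First, (LH) compares the support functions of two closed convex epigraphs, and gives
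$$G(t,x)\subset G(t,y)+k(t)|x-y|\,(\mathbb B\times[-1,1])\subset G(t,y)+2k(t)|x-y|\mathbb B.\tag{4.1}$$

Second,
$$\operatorname{ext}G(t,x)\subset F(t,x).\tag{4.2}$$
Indeed, an extreme point $V$ can be strictly separated from the compact set $\operatorname{co}\{V'\in G:|V'-V|=r\}$. The open half-space containing $V$ then meets $G$ only inside $V+r\mathbb B$, and it must meet $F$. Since $r>0$ is arbitrary and $F$ is closed, $V\in F$.

Third, let $\mathcal A$ be the set of $W^{1,1}$ arcs in the tube, and put
$$J^*(z):=\ell(z(a),z(b))+\int_a^bL(t,z,\dot z)\,dt.$$
Using finitely many vectors $p$ in (H3) and (LH), we find for each $R\ge0$ a function $c_R\in L^1$ with $L\ge R|v|-c_R(t)$. The derivatives of the arcs in a sublevel set of $J^*$ are therefore uniformly integrable. By the Dunford–Pettis theorem and the lower semicontinuity theorem for convex integrands [15], each sublevel set is compact for uniform convergence. On such a set, uniform convergence implies weak $L^1$ convergence of derivatives.

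The next lemma is a version, for epigraphs, of the known passage from Euler–Lagrange to Hamiltonian inclusions (cf. [25, Chapter 7]). We suppress $t$.

**Lemma 4.2** *If $x$ is interior to the tube and $(\eta,p,-\lambda)\in N^L_{\operatorname{Gr}G}(x,v,w)$, then $(-\eta,v)\in\partial^*H(x,p,\lambda)$.*

*Proof.* Since $\partial^*H$ has closed graph, it suffices to treat proximal normals. Write $V=(v,w)$ and $P=(p,-\lambda)$. For some $M>0$,
$$\eta\cdot(x'-x)+P\cdot(V'-V)\le M(|x'-x|^2+|V'-V|^2)\quad\text{on }\operatorname{Gr}G.$$
Fix $(\xi,\pi)\in\mathbb R^{2n}$. For small $s>0$ let $x_s=x-s\xi$, and let $V_s$ maximize $P\cdot V'-M|V'-V|^2$ over $G(x_s)$. Then $P_s=(p_s,-\lambda_s):=P-2M(V_s-V)$ is normal to the convex epigraph $G(x_s)$ at $V_s$, so $\lambda_s\ge0$. By (4.1) and the proximal inequality,
$$-2ks|\xi||P_s|\le P_s\cdot(V_s-V)\le s\,\eta\cdot\xi+Ms^2|\xi|^2-M|V_s-V|^2.$$
In particular $V_s\to V$ and $P_s\to P$ as $s\downarrow0$. With $\lambda':=\lambda_s+s^2>0$ we have
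$$H_{\lambda'}(x_s,p_s)\le P_s\cdot V_s+s^2H_1(x_s,0),\qquad H_{\lambda'}(x,p_s+s\pi)\ge P_s\cdot V+s\,\pi\cdot v-s^2w.$$
Hence
$$H_{\lambda'}(x_s+s\xi,p_s+s\pi)-H_{\lambda'}(x_s,p_s)\ge s(\pi\cdot v-\eta\cdot\xi)-O(s^2).$$
By Lebourg's mean value theorem, the support function of each $\mathcal D_r(x,p,\lambda)$ at $(\xi,\pi)$ is at least $(-\eta,v)\cdot(\xi,\pi)$. As $(\xi,\pi)$ is arbitrary, the lemma follows. $\square$

**Step 2: An error bound.** Write $\bar J=J(\bar x,\bar u)$. For $z\in\mathcal A$ define
$$\Theta_\alpha(z):=\max\Big\{d_E(z(a),z(b)),\ \max_th(t,z(t)),\ J^*(z)-\alpha\Big\}.$$
This function is nonnegative and lower semicontinuous on $\mathcal A$, which is complete for the $W^{1,1}$ metric.

**Lemma 4.3** *Suppose that no multipliers satisfy (a)–(e) of Thm. 2.2. Then there is an integer $N>2/\epsilon$ with the following property. If $|\alpha-\bar J|\le1/N$, $\|y-\bar x\|_{L^\infty}\le1/N$ and $\Theta_\alpha(y)\le1/N^2$, then some $z\in\mathcal A$ satisfies*
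$$\Theta_\alpha(z)=0,\qquad\|z-y\|_{W^{1,1}}\le N\Theta_\alpha(y).$$

*Proof.* Suppose the property fails for every large $N=i$, at $\alpha_i$ and $y_i$. Ekeland's principle gives an arc $z_i$ that minimizes $\Theta_{\alpha_i}+i^{-1}\|\cdot-z_i\|_{W^{1,1}}$ over $\mathcal A$, with
$$\|z_i-y_i\|_{W^{1,1}}\le i\,\Theta_{\alpha_i}(y_i),\qquad r_i:=\Theta_{\alpha_i}(z_i)\le1/i^2.$$
By the choice of $y_i$, $r_i>0$. Also $z_i\to\bar x$ uniformly and, by Step 1, $\dot z_i\to\dot{\bar x}$ weakly in $L^1$. Put $L_i(t)=L(t,z_i(t),\dot z_i(t))$.

Consider the problem, with states $(z,\omega,\gamma,r)$, of minimizing
$$\max\{r(b),\ d_E(z(a),z(b)),\ \ell(z(a),z(b))+\omega(b)-\omega(a)-\alpha_i\}+\gamma(b)-\gamma(a)+i^{-1}|z(a)-z_i(a)|$$
subject to
$$(\dot z,\dot\omega)\in G(t,z),\qquad\dot\gamma=i^{-1}|\dot z-\dot z_i(t)|,\qquad\dot r=0,\qquad h(t,z)-r\le0.$$
The arc $(z_i,\int_a^tL_i,0,r_i)$ is a local minimizer, and Prop. 4.1 applies by (4.1).

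The absolutely continuous costates of $\omega,\gamma,r$ are constant. By the max rule, transversality involves convex weights on the active terms of the maximum. Its $r$-component shows that the mass of the measure equals the cost multiplier times the weight of the first term. The cost multiplier is therefore nonzero, and we take it to be $1$.

Let $\lambda_i$ be the weight of the third term. The costates of $\omega$ and $\gamma$ are then $-\lambda_i$ and $-1$. The second term can be active only at a point outside $E$, where each limiting subgradient of $d_E$ is a unit normal to $E$ at a nearest point. We thus obtain $p_i,\mu_i,m_i,q_i$, and a normal $\zeta_i$ to $E$ at a point tending to $(\bar x(a),\bar x(b))$, such that
$$\lambda_i+\|\mu_i\|_{T.V.}+|\zeta_i|=1,\qquad(q_i(a),-q_i(b))\in\lambda_i\partial_L\ell(z_i(a),z_i(b))+\zeta_i+i^{-1}\mathbb B,\tag{4.3}$$
$$\lambda_i\int_a^bL_i\,dt=\lambda_i\big(\alpha_i+r_i-\ell(z_i(a),z_i(b))\big).\tag{4.4}$$
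Because $r_i>0$, we also have $m_i(t)\in\partial_x^>h(t,z_i(t))$ $\mu_i$-a.e.

The velocity $\dot\gamma$ is an $i^{-1}$-Lipschitz function of $\dot z$. Eliminating it from the proximal normal inequality by the sum rule, and passing to limits, gives a.e.
$$\dot p_i\in\operatorname{co}\{\eta:(\eta,q_i+e,-\lambda_i)\in N^L_{\operatorname{Gr}G(t,\cdot)}(z_i,\dot z_i,L_i)\text{ for some }e\in i^{-1}\mathbb B\}.\tag{4.5}$$
The Weierstrass condition reads
$$q_i\cdot\dot z_i-\lambda_iL_i\ge q_i\cdot v-\lambda_iw-i^{-1}|v-\dot z_i|\quad\text{for all }(v,w)\in G(t,z_i(t)).\tag{4.6}$$

By (4.1) and (4.5), $|\dot p_i|\le2k(|p_i|+k_h+2)$. Along a subsequence, therefore, $p_i\to p$ uniformly, $\dot p_i\to\dot p$ weakly in $L^1$, $\lambda_i\to\lambda$ and $\zeta_i\to\zeta$.

We may also assume that the images of $\mu_i$ under $t\mapsto(t,m_i(t))$ converge weakly\*. Since $\partial^>_xh$ has closed graph, the limit is carried by the graph of $t\mapsto\partial^>_xh(t,\bar x(t))$. Let $\mu$ be its first marginal, and let $m(t)$ be the mean of its conditional law at $t$. Then (c) holds, because $\partial_x^>h$ is convex valued and is empty where $h<0$.

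Moreover $\|\mu_i\|_{T.V.}\to\|\mu\|_{T.V.}$, and $q_i\to q$ boundedly, at $a$, at $b$ and off a countable set. So (4.3) gives (d). It also gives $(p,\mu,\lambda)\ne0$, since otherwise we would have both $|\zeta|=1$ and $\zeta=0$.

By (4.5) and Lemma 4.2, for a.e. $t$ and every $r>0$,
$$(-\dot p_i(t),\dot z_i(t))\in\mathcal D_r(t,\bar x(t),q(t),\lambda)\quad\text{for all large }i.$$
These sets are closed and convex, so Mazur's lemma gives the inclusion in (b). The estimate in (b) follows, since $H_{\lambda'}(t,\cdot,p')$ has Lipschitz constant $k(t)(\lambda'+|p'|)$.

Finally, let $(v,w)$ be an integrable selection of $G(t,\bar x(t))$. By (4.1), it satisfies (4.6) up to an error bounded by a constant times $k(t)\|z_i-\bar x\|_{L^\infty}$. Integrate and pass to the limit, using (4.4) and the uniform integrability of the $\dot z_i$. This gives
$$\int_a^b\big(q\cdot\dot{\bar x}-\lambda\Lambda(t,\bar x,\bar u)\big)dt\ge\int_a^b(q\cdot v-\lambda w)\,dt.$$
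Since $(\dot{\bar x},\Lambda(t,\bar x,\bar u))$ is itself such a selection, (e) follows by measurable selection. Conditions (b)–(e) are invariant under positive scaling of $(p,\mu,\lambda)$, so we can arrange (a). This contradicts the hypothesis. $\square$

**Step 3: A feasible arc with extreme velocities.** Suppose the theorem is false. Take $N$ from Lemma 4.3, set $\alpha=\bar J-1/(2N^2)$, and let
$$Z:=\{z\in\mathcal A:\ \Theta_\alpha(z)=0,\ \|z-\bar x\|_{L^\infty}<1/N\},$$
with the uniform metric. Since $J^*(\bar x)\le\bar J$, Lemma 4.3 applied to $y=\bar x$ shows that $Z\ne\emptyset$. By Step 1, $Z$ is relatively open in a compact set, and so is a Baire space. The length functional
$$I(z):=\int_a^b\sqrt{1+|\dot z|^2}\,dt$$
is finite and lower semicontinuous on $Z$. Its restriction to $Z$ therefore has a point of continuity $x$.

We claim that $V(t):=(\dot x(t),L(t,x(t),\dot x(t)))$ is an extreme point of $G(t,x(t))$ for a.e. $t$. If not, measurable selection gives a bounded measurable function $W=(d,d^0)$, not a.e. zero, with $V\pm W\in G(t,x(t))$. Since $V$ lies on the graph of $L$, $d\ne0$ wherever $W\neq0$.

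Take measurable functions $\rho_j$ with values $\pm1$ that tend to $0$ weakly\* in $L^\infty$. The arcs $x+\int_a^t\rho_jd$ converge uniformly to $x$. By (4.1) and Filippov's existence theorem [25, Thm. 2.4.3], there are arcs $(y_j,\omega_j)$ with
$$(\dot y_j,\dot\omega_j)\in G(t,y_j),\qquad y_j(a)=x(a),\qquad\|(\dot y_j,\dot\omega_j)-V-\rho_jW\|_{L^1}\to0.$$
Then $y_j\to x$ uniformly and $\limsup J^*(y_j)\le J^*(x)$. Hence $\Theta_\alpha(y_j)\to0$.

Lemma 4.3 now supplies, for large $j$, arcs $z_j\in Z$ with $\|z_j-y_j\|_{W^{1,1}}\to0$. Thus $z_j\to x$ in $Z$. But strict convexity gives
$$\lim_jI(z_j)=\frac12\int_a^b\Big(\sqrt{1+|\dot x+d|^2}+\sqrt{1+|\dot x-d|^2}\Big)dt>I(x).$$
This contradicts the choice of $x$ and proves the claim.

By (4.2) and Aumann's selection theorem, there is a measurable $u$ such that $(x,u)$ is a process and $\Lambda(t,x,u)=L(t,x,\dot x)$ a.e. This process is feasible, lies in the tube, and has cost $J^*(x)\le\alpha<\bar J$. That contradicts optimality, and Thm. 2.2 is proved. $\square$

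## 5 Proof of Thm. 3.2

For a nonempty compact convex set $A$ and a point $v$, let $\Pi(A,v)$ be the Steiner point of $A\cap(v+2d_A(v)\mathbb B)$. Then $\Pi(A,v)\in A$ and $|\Pi(A,v)-v|\le2d_A(v)$. The map $\Pi$ is Lipschitz in $(A,v)$, with a constant $M$ that depends only on the dimension [1, Section 9.4].

We need a parametrized bang-bang theorem. Results of this kind are due to Bressan [5] and De Blasi and Pianigiani [13]. We prove the form required here, following their ideas.

**Lemma 5.1** *Let $\Gamma(t,X)\subset c(t)\mathbb B$ be nonempty, compact, convex, measurable in $t$ and $c(t)$-Lipschitz in $X\in\mathbb R^N$, with $c\in L^1$. Let $\Delta$ be a compact metric space, and let $\alpha\mapsto X_\alpha$ be a $W^{1,1}$-continuous family of $\Gamma$-trajectories indexed by $\Delta$. Then for each $\eta>0$ there is an $L^\infty$-continuous family $X'_\alpha$ such that, for every $\alpha$,*
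$$\|X'_\alpha-X_\alpha\|_{L^\infty}\le\eta,\qquad\dot X'_\alpha(t)\in\operatorname{ext}\Gamma(t,X'_\alpha(t))\ \text{ a.e.}$$

*Proof.* We may assume $c\ge1$ and then, by a change of time, $c\equiv1$. Let $\mathcal K$ be the compact space of nonempty compact convex subsets of $\mathbb B$, and let $\mathcal P=\{(A,v):v\in A\in\mathcal K\}$.

Let $\chi(A,v)\in[0,1]$ be the largest variance of a probability measure on $A$ with mean $v$. This function is upper semicontinuous on $\mathcal P$, concave in $v$ and increasing in $A$. It vanishes exactly when $v\in\operatorname{ext}A$. For a trajectory $X$ put
$$\mathcal V(X)=\frac1{b-a}\int_a^b\chi(\Gamma(t,X),\dot X)\,dt.$$

The functional $\mathcal V$ is upper semicontinuous for uniform convergence. Indeed, if $X_i\to X$ and $\rho>0$, then eventually $\Gamma(t,X_i)\subset A_\rho(t):=(\Gamma(t,X)+\rho\mathbb B)\cap\mathbb B$. On selections of $A_\rho$, the functional $v\mapsto\int\chi(A_\rho,v)$ is concave and upper semicontinuous in $L^2$, hence weakly upper semicontinuous. It remains to let $\rho\downarrow0$.

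Let $\mathcal X$ be the closure, for uniform convergence in $(t,\alpha)$, of the set of $W^{1,1}$-continuous families of trajectories. The sets
$$\mathcal O_\varepsilon=\{(X_\alpha)\in\mathcal X:\max_\alpha\mathcal V(X_\alpha)<2\varepsilon\},\qquad0<\varepsilon<1,$$
are open. By Baire's theorem it suffices to show that they are dense.

Fix a $W^{1,1}$-continuous family $X_\alpha$ and $\gamma>0$. For each $(A_0,v_0)\in\mathcal P$ write $v_0$ as a convex combination $\sum a_ie_i$ of extreme points of $A_0$. For $(A,v)$ near $(A_0,v_0)$ we have $\chi(A,\Pi(A,e_i))<\varepsilon$ and $|\sum a_i\Pi(A,e_i)-v|<\gamma$. A finite subcover and a partition of unity now give finitely many points $e_j$ and Lipschitz functions $\theta_j\ge0$ on $\mathcal P$ such that
$$\sum_j\theta_j=1,\qquad\Big|\sum_j\theta_j(A,v)\Pi(A,e_j)-v\Big|\le\gamma,$$
and $\chi(A,\Pi(A,e_j))<\varepsilon$ on the projection $\mathcal K_j\subset\mathcal K$ of $\operatorname{supp}\theta_j$. By Urysohn's lemma there are continuous functions $\omega_j$ on $\mathcal K$ with $\omega_j(A)\ge\chi(A,\Pi(A,e_j))$ and $\omega_j=\varepsilon$ on $\mathcal K_j$.

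Put $g_j(t,X)=\Pi(\Gamma(t,X),e_j)$. Let $\tilde X_\alpha$ solve the Lipschitz equation
$$\dot X=\sum_j\theta_j\big(\Gamma(t,X),\Pi(\Gamma(t,X),\dot X_\alpha(t))\big)\,g_j(t,X),\qquad X(a)=X_\alpha(a).$$
The right side differs from $\dot X_\alpha$ by at most $\gamma+M|X-X_\alpha|$. Hence
$$\|\tilde X_\alpha-X_\alpha\|_{L^\infty}\le\gamma(b-a)e^{M(b-a)}.$$
The values $a_{j,\alpha}(t)$ of the coefficients $\theta_j$ along $\tilde X_\alpha$ depend continuously on $\alpha$ in $L^1$.

Divide $[a,b]$ into $l$ equal intervals. Divide each of these into consecutive pieces, the $j$th having length equal to the integral of $a_{j,\alpha}$ over the interval. Let $a^l_{j,\alpha}$ be the indicator function of the union of the $j$th pieces. The solutions $X^l_\alpha$ of
$$\dot X=\sum_ja^l_{j,\alpha}(t)g_j(t,X),\qquad X(a)=X_\alpha(a),$$
form a $W^{1,1}$-continuous family of $\Gamma$-trajectories.

If $l\to\infty$ and $\alpha_l\to\alpha$, then $a^l_{j,\alpha_l}\to a_{j,\alpha}$ weakly\*. By Gronwall's lemma $X^l_{\alpha_l}\to\tilde X_\alpha$ uniformly, and
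$$(b-a)\mathcal V(X^l_{\alpha_l})\le\int\sum_ja^l_{j,\alpha_l}\,\omega_j(\Gamma(t,X^l_{\alpha_l}))\ \longrightarrow\ \int\sum_ja_{j,\alpha}\,\omega_j(\Gamma(t,\tilde X_\alpha))=\varepsilon(b-a).$$
Since $\Delta$ is compact, $(X^l_\alpha)$ lies in $\mathcal O_\varepsilon$ for large $l$ and converges uniformly to $(\tilde X_\alpha)$. As $\gamma$ is arbitrary, $\mathcal O_\varepsilon$ is dense. $\square$

**Step 1: Consequences of covering.** Define the compact convex sets
$$Q(t,x):=\operatorname{co}\,(f,\Lambda,\phi)(t,x,U(t)),\qquad G_0(t,x):=\{e\in\mathbb R^{n+1}:(e,\beta)\in Q(t,x)\text{ for some }\beta\in\Phi(t)\}.$$
The minimax theorem gives
$$D(t,x,p)=\max\{p\cdot v-w:(v,w)\in G_0(t,x)\}.\tag{5.1}$$
Reduce $\epsilon$ so that $k_\phi\epsilon\le\delta$ and $(\bar x,\bar u)$ is optimal in the tube. Comparing support functions, we obtain $\delta\mathbb B\subset\operatorname{co}\phi(t,x,U(t))-\Phi(t)$ for all $x\in T(t)$. This yields an estimate of Robinson's type [22]:
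$$d_{G_0(t,x)}(e)\le\frac{2c(t)}\delta\,d_{\Phi(t)}(\beta)\qquad\text{for }(e,\beta)\in Q(t,x).\tag{5.2}$$
To check it, let $z$ be the point of $\Phi(t)$ nearest to $\beta$, and suppose $\rho=|\beta-z|>0$. Choose $(e_1,\beta_1)\in Q(t,x)$ and $z_1\in\Phi(t)$ with $\beta_1-z_1=-\delta(\beta-z)/\rho$. For $\theta=\rho/(\rho+\delta)$ we have $(1-\theta)\beta+\theta\beta_1\in\Phi(t)$. So $(1-\theta)e+\theta e_1\in G_0(t,x)$, which proves (5.2).

By (5.2) and (S1), $G_0(t,\cdot)$ is nonempty and Lipschitz on $T(t)$, with constant $c(t)(1+2k_\phi/\delta)$. Now (5.1) and (NG) give (LH), and (H3) follows from (S1). This proves the first part of the theorem.

Hypothesis (NG) also shows that the set $G$ of Section 4 equals $G_0+\{0\}\times[0,\infty)$. Let
$$G_1(t,x):=\{(v,w)\in G(t,x):w\le c(t)\}\supset G_0(t,x).$$
This multifunction is compact, convex, integrably bounded and Lipschitz with the same constant as $G_0$. Moreover
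$$\operatorname{ext}G_1(t,x)\subset F(t,x).\tag{5.3}$$
Indeed, an extreme point $(v,w)$ of $G_1$ with $w<c(t)$ is extreme in $G$. If $w=c(t)$, then $v$ is extreme in $\operatorname{dom}L(t,x,\cdot)$, so $(v,L(t,x,v))$ is extreme in $G$. In both cases (4.2) gives $(v,w)\in F(t,x)$.

**Step 2: Linearization.** Assume (S2). Let $\bar e(t)$ and $\bar\beta(t)$ be the values of $(f,\Lambda)$ and $\phi$ at $(t,\bar x(t),\bar u(t))$. Let $A(t)$ and $B(t)$ be their $x$-derivatives there. For $|y|\le\epsilon$ put
$$\Gamma_0(t,y):=\{A(t)y+e-\bar e(t):\ (e,\beta)\in Q(t,\bar x(t)),\ \beta+B(t)y\in\Phi(t)\}.$$
The graph of $\Gamma_0(t,\cdot)$ is compact and convex. The argument for (5.2) shows that $\Gamma_0(t,\cdot)$ is nonempty and Lipschitz, with an integrable constant.

Take $V=Ay+e-\bar e\in\Gamma_0(t,y)$, where $(e,\beta)$ is a convex combination $\sum a_j(f,\Lambda,\phi)(t,\bar x,u_j)$ with $\beta+By\in\Phi(t)$. For $0<s\le1$, the point
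$$(1-s)(f,\Lambda,\phi)(t,\bar x+sy,\bar u)+s\sum_ja_j(f,\Lambda,\phi)(t,\bar x+sy,u_j)$$
belongs to $Q(t,\bar x+sy)$. It differs from
$$\big(\bar e+sV,\ (1-s)\bar\beta+s(\beta+By)\big)$$
by $o(s)$, uniformly in $(y,V)$. The two components of the difference are bounded by $2\epsilon c(t)s$ and $2\epsilon k_\phi s$. Since $(1-s)\bar\beta+s(\beta+By)\in\Phi(t)$, estimate (5.2) gives, for a.e. $t$,
$$s^{-1}d_{G_1(t,\bar x(t)+sy)}(\bar e(t)+sV)\to0\quad\text{as }s\downarrow0,\text{ uniformly in }(y,V).\tag{5.4}$$
The left side is bounded by a constant times $c(t)$.

Let $\mathcal Y$ be the convex set of arcs $Y=(y,y^0)$ with $\|y\|_{L^\infty}\le\epsilon$, $y^0(a)=0$ and $\dot Y\in\Gamma_0(t,y)$. It contains $0$. With all derivatives evaluated along $\bar x$, and $\bar\psi=\psi(\bar x(a),\bar x(b))$, put
$$J'(Y)=\nabla\ell\cdot(y(a),y(b))+y^0(b),\qquad\psi'(Y)=\bar\psi+\nabla\psi\,(y(a),y(b)),$$
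$$h'(Y)(t)=h(t,\bar x(t))+\nabla_xh\cdot y(t).$$
Consider the convex subset of $\mathbb R\times C([a,b])\times\mathbb R^d$
$$\mathcal W:=\{(J'(Y)+\gamma_0,\ h'(Y)+\gamma,\ \psi'(Y)-z):\ Y\in\mathcal Y,\ z\in C,\ \gamma_0>0,\ \gamma\in C([a,b]),\ \gamma>0\}.$$

**Step 3: The origin is not interior to $\mathcal W$.** Suppose it is. Then there are $(Y_i,z_i)\in\mathcal Y\times C$, $i=0,\dots,d$, with $J'(Y_i)<0$ and $\max_th'(Y_i)<0$, such that the points $\psi'(Y_i)-z_i$ are the vertices of a simplex with $0$ in its interior. For $\alpha$ in the standard simplex $\Delta$, let $(Y_\alpha,z_\alpha)=\sum\alpha_i(Y_i,z_i)$.

Write $X=(x,x^0)$ and $\bar X=(\bar x,\int_a^t\Lambda(\cdot,\bar x,\bar u))$. Extend $G_1(t,\cdot)$ to $\mathbb R^n$ by projecting onto $T(t)$. The solutions of
$$\dot X=\Pi(G_1(t,x),\bar e+s\dot Y_\alpha),\qquad X(a)=\bar X(a)+sY_\alpha(a),$$
form a $W^{1,1}$-continuous family of $G_1$-trajectories. By (5.4), dominated convergence and Gronwall's lemma, they equal $\bar X+sY_\alpha+o(s)$, uniformly in $(t,\alpha)$.

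Apply Lemma 5.1 with $\eta=s^2$. By (5.3), we obtain arcs $X_{s,\alpha}$, continuous in $\alpha$, with the same expansion and with $\dot X_{s,\alpha}\in F(t,x_{s,\alpha})$ a.e. By measurable selection, each $x_{s,\alpha}$ is the trajectory of a process whose cost is at most
$$J(\bar x,\bar u)+sJ'(Y_\alpha)+o(s).$$
Also
$$h(t,x_{s,\alpha}(t))=(1-s)h(t,\bar x(t))+sh'(Y_\alpha)(t)+o(s).$$
For small $s$, all these processes therefore satisfy the state constraint and have cost below $J(\bar x,\bar u)$.

Finally, the continuous maps
$$\alpha\mapsto s^{-1}\big[\psi(x_{s,\alpha}(a),x_{s,\alpha}(b))-(1-s)\bar\psi-sz_\alpha\big]$$
converge uniformly to $\alpha\mapsto\psi'(Y_\alpha)-z_\alpha$. By Brouwer's theorem they have a zero for small $s$. Since $(1-s)\bar\psi+sz_\alpha\in C$, the corresponding process is feasible. This contradicts optimality.

**Step 4: The multipliers.** There is a nonzero functional $(\lambda,\mu,\zeta)$ that is nonnegative on $\mathcal W$. To see this, consider the projection of $\mathcal W$ on $\mathbb R^d$, which contains $0$. If it has empty interior, take $\lambda=0$, $\mu=0$ and $\zeta\neq0$ orthogonal to it. Otherwise choose $d+1$ pairs $(Y,z)$ with affinely independent projections. The first two components are bounded on their convex combinations, so $\mathcal W$ has nonempty interior, and we can separate it from $0$.

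Necessarily $\lambda\ge0$, $\mu\ge0$ and
$$\lambda J'(Y)+\int h'(Y)\,d\mu+\zeta\cdot(\psi'(Y)-z)\ge0\qquad\text{for all }Y\in\mathcal Y,\ z\in C.$$
Taking $Y=0$ gives the support condition in (c) and $\zeta\in N_C(\bar\psi)$. Put $R(t)=\int_{[a,t]}\nabla_xh\,d\mu$. Integration by parts shows that $Y=0$ minimizes over $\mathcal Y$ the functional
$$\nabla(\lambda\ell+\zeta\cdot\psi)\cdot(y(a),y(b))+R(b)\cdot y(b)+\int_a^b(\lambda\dot y^0-R\cdot\dot y)\,dt.$$

Treat the integral as a state and apply Prop. 4.1. There is no state constraint, so the cost multiplier can be taken to be $1$. We obtain $p$, with $q=p+R$ on $(a,b]$, satisfying (d). Put $P=(q,-\lambda)$. Since the graph of the inclusion is convex, the Euler–Lagrange condition says that, for a.e. $t$,
$$(\dot p+A^TP)\cdot y+P\cdot(e-\bar e)\le0$$
for all $(y,(e,\beta),z)\in\epsilon\mathbb B\times Q(t,\bar x(t))\times\Phi(t)$ with $\beta+By-z=0$.

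By (SC), $0$ is interior to the range of $\beta+By-z$ on this product set. The multiplier rule of convex programming then gives $\nu(t)$ such that, on the whole product set,
$$(\dot p+A^TP)\cdot y+P\cdot(e-\bar e)\le\nu\cdot(\beta+By-z).\tag{5.5}$$
We choose $\nu(\cdot)$ measurable. Four substitutions in (5.5) finish the proof.

* Taking $(e,\beta,z)=(\bar e,\bar\beta,\bar\beta)$ gives (b).
* Taking $y=0$ and $z=\bar\beta$ gives (e).
* Taking $y=0$ and $(e,\beta)=(\bar e,\bar\beta)$ gives $\nu\in N_{\Phi(t)}(\bar\beta)$.
* Where $\nu\neq0$, taking $y=0$ and $\beta-z=-\delta\nu/|\nu|$ gives
$$|\nu(t)|\le2c(t)|P(t)|/\delta.\tag{5.6}$$

In particular $\nu\in L^1$. $\square$

## 6 Proof of Theorems 2.3 and 3.3

**Proof of Theorem 2.3.** Assume (i), and replace $S$ by $S^e$. The Hamiltonian of (2.2) is $H^e_\lambda(x,p+\lambda\xi(t))-\lambda g(x)$, and Thm. 2.2 applies with $h\equiv-1$. It gives $\mu=0$, $p(a)=\lambda\pi_0$, $p(b)=0$ and, from the inclusion in (b),
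$$|\dot p-\lambda\nabla g(\bar x)|\le k(\lambda+|p+\lambda\xi|).$$
If $\lambda=0$, Gronwall's lemma gives $p\equiv0$, which is impossible. Dividing by $\lambda$ gives (ii).

Now assume (ii). Fix $\pi\in\mathbb R^n$ and put $\theta:=H^e_1(\cdot,\pi)$. This function is upper semicontinuous with values in $[-\infty,\infty)$, and by (A) it is not identically $-\infty$ on $\Omega$. Let $\eta$ be a proximal supergradient of $\theta$ at $x_0\in\Omega$. Choose $r>0$ and a quadratic $g$ with
$$g(x_0)=\theta(x_0),\qquad\nabla g(x_0)=\eta,\qquad g(x)-\theta(x)\ge|x-x_0|^2\ \text{ on }x_0+r\mathbb B\subset\Omega.$$

*Claim:* There are $\tau_i\downarrow0$ and test minimizers $(x_i,u_i)$ on $[0,\tau_i]$, for data $(\pi_i,g,\xi_i)$, such that
$$|\pi_i|+\|\xi_i-\pi\|_{L^1}\le\tau_i^2,\qquad\|x_i-x_0\|_{L^\infty}\to0.\tag{6.1}$$

To prove it, fix $0<\rho<r/2$. Every process on $[0,\tau]$ with trajectory in $x_0+r\mathbb B$ satisfies
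$$\mathcal I(x,u):=\int_0^\tau(\Lambda+g-\pi\cdot f)\,dt\ge\int_0^\tau|x-x_0|^2dt.\tag{6.2}$$
The integrand of $\mathcal I$ vanishes at a point $(x_0,u_0)\in S^e$ where $\theta(x_0)$ is attained. Take a process that visits a small neighborhood of this point on a set of positive measure. Start it at a time in that set which is a Lebesgue point of the integrand. For all small $\tau$, this gives a process in the ball with $\mathcal I\le\rho^2\tau/2$.

Let $L_0(x,v)=\min\{\Lambda(x,u):(x,u)\in S,\ f(x,u)=v\}$, a lower semicontinuous function. By measurable selection, the minimum of $\mathcal I$ over the controls that generate $x$ is
$$\int_0^\tau\big(L_0(x,\dot x)+g(x)-\pi\cdot\dot x\big)dt.$$
Regard this as a function of $(x(0),\dot x)\in\mathbb R^n\times L^2$, equal to $+\infty$ if $x$ leaves the ball. It is lower semicontinuous by Fatou's lemma, is bounded below, and has bounded nonempty domain. By Stegall's principle [11, Thm. 1.4.1], it attains its minimum after some arbitrarily small linear perturbation.

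Choose the perturbation so small that the first estimate in (6.1) holds and the minimizer satisfies $\mathcal I\le\rho^2\tau$. By (6.2), the minimizer comes within $\rho$ of $x_0$. Since $f$ is bounded on the ball, it stays within $2\rho<r$ of $x_0$ when $\tau$ is small. It is therefore a test minimizer. Letting $\rho\downarrow0$ proves the claim.

Let $p_i$ be given by (2.3). Gronwall's lemma yields $\|p_i\|_{L^\infty}=O(\tau_i)$. Integrating (2.3), we obtain
$$\Big|\pi_i+\int_0^{\tau_i}\nabla g(x_i)\,dt\Big|\le k(1+|\pi|)\tau_i+O(\tau_i^2).$$
Dividing by $\tau_i$ and passing to the limit gives $|\eta|\le k(1+|\pi|)$.

A proper lower semicontinuous function on an open convex set, whose proximal subgradients are bounded by a constant, is finite and Lipschitz with that constant [11, Thm. 1.7.3]. Applied to $-\theta$, this gives (i). $\square$

**Proof of Theorem 3.3.** In problem (2.2), the functions $H_1$ and $D$ become $H_1(x,p+\xi)-g(x)$ and $D(x,p+\xi)-g(x)$. Sufficiency therefore follows from Thm. 3.2.

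Conversely, suppose that every test minimizer satisfies (a)–(e). There are no endpoint or state constraints, so $\mu=0$ and $\zeta=0$, and we may take $\lambda=1$. As in (5.6), conditions (c), (e) and covering bound $|\nu|$ by a fixed multiple of $1+|p+\xi|$. Then (b) and (d) give (2.3), with $k$ independent of the test problem. By Thm. 2.3, each $H^e_1(\cdot,\pi)$ is finite and Lipschitz on $\Omega$. It therefore has a proximal supergradient at a dense set of points $x_0\in\Omega$.

At such a point, take the test minimizers in (6.1), with their costates $p_i$. Using $\nu(t)$ in the definition of $D$, we deduce from (c) and (e) that
$$D(x_i(t),p_i(t)+\xi_i(t))\le H_1(x_i(t),p_i(t)+\xi_i(t))\quad\text{a.e.}$$
By (6.1) and the bound $\|p_i\|_{L^\infty}=O(\tau_i)$, there are times $t_i$ at which this holds and $p_i(t_i)+\xi_i(t_i)\to\pi$.

The function $D$ is continuous on $\Omega\times\mathbb R^n$, by (5.1) and (5.2), and $H_1$ is upper semicontinuous. Hence $D(x_0,\pi)\le H_1(x_0,\pi)$. The same two properties extend this inequality from the dense set to all of $\Omega$. Since $H_1\le D$ always holds, $H_1=D$. $\square$
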